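# Clustering by Non-Convex Penalty Optimization Without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal non-negative matrix factorization (ONMF) is a clustering model that is usually solved by local search. The non-convex penalty (NCP) method of Wang, Chang, Cui and Pang enforces orthogonality gradually, through the penalty $\rho\sum_j(\|h_j\|_1^2-\|h_j\|_2^2)$, so that the result depends less on the initial point. We show that with the least-squares loss, a spurious local minimum survives for every $\rho>0$. We then pair the same penalty with a log-determinant loss on the spectrally embedded data, and prove that the dependence on the initial point disappears. Let $1/2<\rho<1$, and let the data subspace lie within angle $c(\rho)/K$ of a subspace spanned by $K$ clusters. Then every second-order stationary point is a global minimizer, this minimizer is unique up to relabeling, and it recovers the clusters. The number of samples and the cluster sizes are arbitrary, and the noise may be adversarial. The range of $\rho$ is sharp, since finite projective planes give spurious local minima for every $\rho<1/2$ and every $\rho\ge1$. A descent algorithm finds the clusters from any initial point in polynomially many iterations.

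## I. Introduction

Clustering is nearly always carried out by local search, and the outcome depends on where the search starts. The K-means objective has spurious (non-global) local minima even when the clusters are far apart [2]. So does the Gaussian mixture likelihood with three or more components [3]. The ONMF model [4], [5] replaces the binary assignment matrix of K-means by a non-negative matrix with orthonormal rows. This gives each sample its own scale, but leaves the combinatorial difficulty in place.

Wang, Chang, Cui and Pang [1] proposed to introduce this difficulty gradually. Their NCP method penalizes samples that are assigned to several clusters, and slowly increases the penalty parameter. Their theorems show when stationary points of the penalized problem become feasible. They do not say which stationary point is reached, and the main motivation of the method, insensitivity to the initial point, is supported by experiments. This paper asks whether a penalty of moderate size can remove the influence of the initial point altogether.

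### A. Related Works

Later work on ONMF has produced further exact penalties [6] and constant-factor approximation algorithms [7]. The known results on the landscape of non-negative factorizations are largely negative. Zhang [8] showed that spurious local minima occur for two perfectly separated clusters of unequal size. Xu et al. [9] designed a second-order method for K-means whose global guarantee takes the absence of spurious second-order points as an assumption.

Positive landscape results are known for contrast functions. Voss, Belkin and Rademacher [10] showed that, for exactly clustered data, the cluster directions are the local maxima of a function on the sphere. Orthogonal tensor decomposition [11] and $\ell_4$ maximization over the orthogonal group [12] also have no spurious optima. Fourth-moment criteria, however, are not stable under the perturbations considered here: one outlier of norm $\varepsilon$ outweighs a cluster of more than $\varepsilon^{-4}$ equally weighted samples.

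Determinants have been used as clustering and factorization criteria before. The closest work is that of Kong [13], who maximizes the determinant of the matrix of cluster sums, identifies the global maximizers for noiseless data, and gives a Lloyd-type heuristic. That criterion is analogous to the endpoint $\rho=1$ of ours. Volume criteria for NMF are studied in [14], [15], and losses based on principal angles in [16]. These works do not rule out spurious local optima.

Finally, algorithms with purpose-built seeding or rounding recover clusters under deterministic spectral conditions [17]–[19]. The best of them tolerate more noise than our theorem does. Our concern is different, namely that no seeding should be needed.

### B. Contributions

We keep the smooth penalty of [1] and change the loss. The results are as follows.

1. The change is necessary. Both penalized problems of [1] have a strict local minimizer that puts all samples in one cluster, for every $\rho>0$ (Proposition 1).
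2. With the log-determinant loss and noiseless data, there is no spurious second-order stationary point for $1/2\le\rho<1$. Both endpoints are sharp (Theorem 1).
3. Inside this interval the conclusion survives adversarial noise of spectral norm of order $1/K$, and it extends to approximate stationary points (Theorem 2). This is the main result. The order $1/K$ cannot be improved beyond $1/\sqrt K$ (Proposition 2).
4. A descent algorithm recovers the clusters from every initial point (Theorem 3). Under a per-sample noise bound, the resulting partition is the globally optimal one for the original ONMF problem (Corollary 1).

To our knowledge, no earlier formulation of ONMF clustering has been shown to be free of spurious local minima for every $K$ and all cluster sizes. The price is one truncated singular value decomposition of the data.

**Synopsis:** Section II reviews the NCP method and presents the new formulation. Section III describes its landscape, Section IV gives the algorithm, and Section V concludes. The proofs are in the appendices.

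**Notation:** A matrix $A$ has columns $a_j$, rows $\tilde a_i$ (written as column vectors), spectral norm $\|A\|_2$ and $K$th singular value $\sigma_K(A)$. Its diagonal part is $\mathrm{Diag}(A)$. The $k$th coordinate vector is $e_k$, the all-one vector is $\mathbf 1$, and $\mathrm{sign}(0)=0$. The symbol $O(\cdot)$ hides absolute constants only, and for vectors and matrices it refers to the Frobenius norm.

## II. Data Clustering and ONMF Model

### A. ONMF Model and the NCP Method

Let the columns of $X\in\mathbb R^{M\times N}$ be $N$ samples, to be divided into $K\ge2$ clusters. The ONMF problem is

$$\min_{W\in\mathbb R^{M\times K},\,H\in\mathbb R^{K\times N}}\|X-WH\|_F^2\quad\text{s.t.}\quad W\ge0,\ H\ge0,\ HH^\top=I. \tag{1}$$

Each column of a feasible $H$ has at most one non-zero entry, whose position is the label of the sample. This property is equivalent to the vanishing of

$$\phi(H)=\sum_{j=1}^N\big(\|h_j\|_1^2-\|h_j\|_2^2\big).$$

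The smooth NCP method of [1] solves, for increasing $\rho$,

$$\min_{W,H\ge0}\ \|X-WH\|_F^2+\tfrac{\mu_w}2\|W\|_F^2+\tfrac{\mu_h}2\|H\|_F^2+\tfrac\rho2\phi(H). \tag{2}$$

The non-smooth variant uses the penalty $\rho\sum_j(\|h_j\|_1-\|h_j\|_\infty)$. The following fact is proved in Appendix A.

**Proposition 1.** *Let $X$ have positive entries, and let $\mu_w,\mu_h>0$ satisfy $\mu_w\mu_h<4\|X\|_2^2$. There is a pair $(W,H)$ that assigns all samples to one cluster and is a strict local minimizer of (2), and of its non-smooth variant, for every $\rho>0$.*

Thus no schedule for $\rho$ makes (2) independent of the initial point, however well the data are clustered. The least-squares loss charges only a finite amount for ignoring a direction of the data, and the penalty then locks the error in.

### B. Proposed Clustering Formulation

Let $V\in\mathbb R^{K\times N}$ have orthonormal rows. These may be the leading right singular vectors of $X$, or any other spectral embedding. If $HH^\top=I$ and $\theta_1,\dots,\theta_K$ are the principal angles between the row spaces of $H$ and $V$, then

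$$\min_W\|V-WH\|_F^2=\sum_k\sin^2\theta_k,\qquad -\log\det(HV^\top VH^\top)=-\sum_k\log(1-\sin^2\theta_k).$$

The two losses agree to leading order for small angles, but the second is infinite when a direction is lost. This suggests the following problem.

> **Proposed clustering formulation:**
> $$\min_{H\in\mathbb R^{K\times N}}\ \Psi_\rho(H)=\|H\|_F^2-\log\det(HV^\top VH^\top)+\rho\,\phi(H). \tag{3}$$

We have $\Psi_\rho\ge K+\rho\phi$, with equality exactly when the rows of $H$ are an orthonormal basis of the row space of $V$. The objective is unchanged by permuting the rows of $H$ and changing their signs. We call this operation *relabeling*. Non-negativity is not imposed, and will hold automatically.

To state the optimality conditions, put

$$\kappa=1-\rho,\qquad q(h)=\rho\|h\|_1^2+\kappa\|h\|_2^2,\qquad q(H)=\sum_jq(h_j),\qquad Y=(VH^\top)^{-1}V.$$

The columns of $VH^\top$ are the centroids, and $y_j$ holds the coordinates of sample $j$ in that basis. The matrix $Y$ is determined by two properties: it has the same row space as $V$, and $YH^\top=I$. For any $D$,

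$$\Psi_\rho(H+D)-\Psi_\rho(H)=q(H+D)-q(H)-2\log|\det(I+YD^\top)|. \tag{4}$$

The first-order condition is therefore that each pair $(h,y)=(h_j,y_j)$ satisfies

$$y_i=\mathrm{sign}(h_i)\big(\rho\|h\|_1+\kappa|h_i|\big)\ \text{ if }h_i\ne0,\qquad |y_i|\le\rho\|h\|_1\ \text{ if }h_i=0. \tag{5}$$

For $0<\rho<1$, this says that $h=\pi(y):=\arg\min_{h'}\{q(h')-2\langle y,h'\rangle\}$. We apply $\pi$ to matrices column by column.

If $D$ vanishes outside the support of $H$, the second-order term of (4) is

$$\mathcal H(D)=\sum_jq_{h_j}(d_j)+\mathrm{tr}\big((YD^\top)^2\big),\qquad q_h(d)=\rho\langle\mathrm{sign}(h),d\rangle^2+\kappa\|d\|_2^2. \tag{6}$$

**Definition 1** (Stationary points). Let $\zeta\ge0$. A matrix $H$ with $\Psi_\rho(H)<\infty$ is *$\zeta$-stationary* if

1. the columns of $H$ and $Y+G$ satisfy (5) for some $G$ with $\|G\|_F\le\zeta$, and
2. $\mathcal H(D)\ge-\zeta\|D\|_F^2$ for every *admissible* $D$, meaning that $D_{ij}=0$ whenever $|H_{ij}|\le\zeta/(K\sqrt N)$.

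A $0$-stationary point is called *second-order stationary*.

Every local minimizer is second-order stationary. The second condition is an eigenvalue test, and involves no copositivity problem.

**Definition 2** (Clustered data). The matrix $V$ is *$\varepsilon$-clustered* if it has the same row space as $Z+U$, where

$$Z\ge0,\qquad ZZ^\top=I,\qquad UZ^\top=0,\qquad\|U\|_2\le\varepsilon.$$

We fix a partition $C_1,\dots,C_K$ of the samples such that column $j$ of $Z$ is $z_je_k$ for $j\in C_k$, with a scalar $z_j\ge0$. Sample $j$ is a *core sample* if $z_j>0$ and $\|u_j\|_2\le z_j/4$.

Here $\|U\|_2$ is the tangent of the largest principal angle between the row spaces of $V$ and $Z$. Outliers, with $z_j=0$, are allowed. If sample $j$ is given weight $z_j^2$, then every cluster has weight one, and all non-core samples together have weight at most $16\|U\|_F^2\le16K\varepsilon^2$.

## III. Landscape of the Penalized Problem

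### A. The Range of the Penalty Parameter

**Theorem 1.**

*(a) Let $V$ be $0$-clustered and $1/2\le\rho<1$. Then the second-order stationary points of (3) are exactly the relabelings of $Z$.*

*(b) For every $\rho\in(0,1/2)\cup(1,\infty)$, there is a $0$-clustered $V$ for which (3) has a spurious strict local minimizer. For $\rho=1$ and every $\varepsilon>0$, there is an $\varepsilon$-clustered $V$ with the same property.*

The two parts are proved in Appendices B and C. The endpoints have different causes.

For $\rho<1$ the function $q$ is strictly convex, so all samples of one cluster are treated alike. Hence $H=BZ$ and $Y=AZ$ for $K\times K$ matrices $A$ and $B$. If clusters $k$ and $l$ both use label $i$, one can move one of them towards that label and the other away from it. This direction has negative curvature unless $A_{ik}^2+A_{il}^2\le1$. On the other hand, (5) forces $\max_iA_{ik}^2>\rho$ for every $k$. For $\rho\ge1/2$, different clusters must therefore prefer different labels.

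### B. Noisy Data

The following theorem is the main result.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1/2<\rho<1$, let $V$ be $\varepsilon$-clustered, and let $H$ be a $\zeta$-stationary point of (3), where*

$$K\varepsilon+\zeta\le c\,(1-\rho)(2\rho-1)^4. \tag{7}$$

*Then, after relabeling, the following hold.*

*(a) $\|H-Z\|_F=O\big((\|U\|_F+\zeta)/(1-\rho)\big)$.*

*(b) For every core sample $j\in C_k$, the vector $\pi(y_j)$ is a positive multiple of $e_k$. In particular, $\arg\max_i|Y_{ij}|=k$.*

*(c) If $\zeta=0$, then $H$ is a global minimizer of (3), and it is the only second-order stationary point up to relabeling.*

*(d) If $\zeta=0$ and all samples are core samples, then $H\ge0$, $HH^\top=I$, and $H$ has the same support as $Z$.*

The proof is in Appendix D. Part (d) is an exact penalty statement. The penalty is already exact at values of $\rho$ for which there is no spurious local minimum.

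Some dependence on $K$ in (7) is unavoidable, as shown in Appendix C.

**Proposition 2.** *Let $K\ge16$ be a power of two. There is a $(3/\sqrt K)$-clustered $V$ for which (3) has a spurious strict local minimizer for every $\rho\ge1/2$.*

The next result translates Theorem 2 to the original data and the original problem. It is proved in Appendix E.

**Corollary 1.** *There is an absolute constant $c'>0$ with the following property. Let $X=W^\star Z+\Xi$, where $W^\star\ge0$, $\sigma=\sigma_K(W^\star)>0$, and $Z$ is as in Definition 2. Let $V$ consist of the $K$ leading right singular vectors of $X$, and let $\rho\in[0.7,0.8]$. Suppose that*

$$\|\Xi\|_2\le c'\sigma/K.$$

*Then Theorem 2 applies for all $\zeta\le c'$, and every sample with $z_j>0$ and $\|\xi_j\|_2\le\sigma z_j/10$ is a core sample.*

*If moreover $z_j>0$ and $\|\xi_j\|_2\le\sigma z_j/(10\sqrt K)$ for all $j$, then every second-order stationary point of (3) and every global minimizer of (1) give the same partition, namely $C_1,\dots,C_K$.*

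For example, take $K$ clusters of equal size with $M\le N$ and independent $\mathcal N(0,s^2)$ noise entries. The condition on $\|\Xi\|_2$ holds with high probability once the matrix of cluster means has smallest singular value at least a constant times $K^{3/2}s$. This signal-to-noise ratio does not grow with $N$.

**Remark 1** (On the sign constraint). The proof of Theorem 1(a) uses only the equalities in (5) and the fact that $\pi$ is single-valued and positively homogeneous. It therefore applies also to local minimizers under the constraint $H\ge0$. With noise, that constraint is harmful. Already for one cluster and $V$ proportional to $(1,-\varepsilon)$, it turns $H=(0,1)$ into a spurious local minimizer.

## IV. Obtaining a Stationary Point of (3)

Theorem 2 allows a tolerance $\zeta$ that does not depend on $K$ or $N$. A standard combination of proximal gradient steps and negative curvature steps is then enough. In Algorithm 1, $Y$ and $\mathcal H$ always refer to the current $H$.

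**Algorithm 1** (Descent method for (3)).

1. Take $\rho\in(1/2,1)$, $\zeta\in(0,1]$, and any $H$ with $\Psi_0:=\Psi_\rho(H)<\infty$.
2. Put $\lambda=4\big(\|Y\|_F+\sqrt{Kq(H)}\big)^2$. Let $\Delta$ minimize $q(H+\Delta)-2\langle Y,\Delta\rangle+\lambda\|\Delta\|_F^2$, and replace $H$ by $H+\Delta$.
3. If $\lambda\|\Delta\|_F>\zeta/2$, go to step 2.
4. If some admissible $D$ with $\|D\|_F=1$ has $\mathcal H(D)<-\zeta$, replace $H$ by the better of $H\pm tD$, where $t=\zeta/(13K^2\sqrt N)$, and go to step 2.
5. Stop, and give sample $j$ the label $\arg\max_i|Y_{ij}|$.

Step 2 separates over the samples. Each subproblem is a soft-thresholding operation whose threshold is found by sorting [20], so the step costs $O(K^2N)$ operations. Step 4 is a symmetric eigenvalue problem of order at most $KN$.

**Theorem 3.** *For any $V$, Algorithm 1 stops at a $\zeta$-stationary point after*

$$O\big(K\Psi_0^2/\zeta^2+K^4N\Psi_0/\zeta^3\big)$$

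*iterations. If $V$ is $\varepsilon$-clustered and (7) holds, it labels every core sample correctly, up to a permutation of the labels.*

The proof is in Appendix F. The initial point $H=V$, for instance, has $\Psi_0\le K^2$.

**Remark 2** (Increasing the penalty). Suppose that, as in [1], $\rho$ starts near zero and is multiplied by $1.1$ until $\phi(H)=0$. Suppose also that each stage computes a second-order stationary point of (3). Assume that (7) holds for all $\rho\in[0.7,0.8]$ and that all samples are core samples.

The schedule cannot jump over $[0.7,0.8]$. If it reaches this interval, it stops at the point described in Theorem 2(d). If it stops earlier, it does so at a point with $\phi(H)=0$. For such a point, (6) does not depend on $\rho$ and (5) only becomes weaker as $\rho$ grows. The point is therefore second-order stationary for $\rho=0.7$ as well. In both cases the output is the true partition, whatever the initial point.

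## V. Conclusion

We have shown that the smooth penalty of [1], combined with a log-determinant loss, gives a clustering problem without spurious second-order stationary points. This holds for any number of clusters of any sizes, under adversarial noise, and in a sharp range of the penalty parameter. A gradually increased penalty passes through this range, where the influence of the initial point is lost.

We have not determined the exact noise tolerance. Theorem 2 and Proposition 2 place it between the orders $1/K$ and $1/\sqrt K$. It is also open whether the non-smooth penalty of [1] admits a similar theorem.

## Appendix A. Proof of Proposition 1

Let $F_1(w,h)=\|X-wh^\top\|_F^2+\frac{\mu_w}2\|w\|_2^2+\frac{\mu_h}2\|h\|_2^2$, and put $s=\|w\|_2\|h\|_2$. Then

$$F_1(w,h)\ge\|X\|_F^2+s^2-\big(2\|X\|_2-\sqrt{\mu_w\mu_h}\big)s.$$

For $s>0$, equality holds exactly when $w,h$ are positive multiples of a leading singular pair and $\mu_w\|w\|_2^2=\mu_h\|h\|_2^2$. By the Perron–Frobenius theorem, $F_1$ has a unique non-negative minimizer $(w^\star,h^\star)$, and its entries are positive.

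Consider $W=[w,W']\ge0$ and $H=[h,H'^\top]^\top\ge0$, with $(w,h)$ near $(w^\star,h^\star)$ and $W',H'$ near zero. Let $t$ be the sum of the entries of $H'$. Since $h$ is bounded away from zero, both penalties are at least $a\rho t$ for a constant $a>0$. The objective is therefore at least

$$F_1(w,h)+\tfrac{\mu_w}2\|W'\|_F^2+\big(a\rho-2\|X-wh^\top\|_F\|W'\|_F\big)t.$$

The last bracket is positive in a small neighborhood. Hence $(w,h,W',H')=(w^\star,h^\star,0,0)$ is a strict local minimizer. ∎

## Appendix B. Proof of Theorem 1(a)

For $0<\rho<1$, let $\|h\|_\diamond=\sqrt{q(h)}$, and let $\|\cdot\|_\square$ be the dual norm.

**Lemma 1.** *For $0<\rho<1$ the following hold.*

*(i) $\pi(ty)=t\pi(y)$, and $\kappa\|\pi(y)-\pi(y')\|_2^2\le\langle y-y',\pi(y)-\pi(y')\rangle$. In particular, $\pi$ is $(1/\kappa)$-Lipschitz.*

*(ii) $\langle y,\pi(y)\rangle=\|\pi(y)\|_\diamond^2=\|y\|_\square^2$.*

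*(iii) $\|h\|_2\le\|h\|_\diamond\le\|h\|_1$ and $\|y\|_\infty\le\|y\|_\square\le\|y\|_2$.*

*(iv) If $|y_i|\le\rho|y_k|$ for all $i\ne k$, then $\pi(y)=y_ke_k$.*

*(v) Let $h=\pi(y)$ and $\alpha,f\in\mathbb R$, with $f=0$ if $h_i=0$. Then $q_h(fe_i-\alpha h)=f^2-2\alpha fy_i+\alpha^2q(h)$.*

**Proof:** Part (i) holds because $q(th)=t^2q(h)$ and $q-\kappa\|\cdot\|_2^2$ is convex. Part (ii) holds because $\frac12\|\cdot\|_\diamond^2$ and $\frac12\|\cdot\|_\square^2$ are convex conjugates. Part (iii) follows from the definition and duality. Parts (iv) and (v) follow by substitution in (5). ∎

Let $U=0$, and let $H$ be second-order stationary. Then $Y=AZ$ for some $A$, and $H=\pi(Y)=BZ$ with $B=\pi(A)$. Since $YH^\top=I$, we have $\langle a_k,b_l\rangle=\delta_{kl}$. In particular $q(b_k)=1$.

Suppose that $B_{ik}\ne0$ and $B_{il}\ne0$ with $k\ne l$. Put $\alpha_r=A_{ir}$ for $r\in\{k,l\}$, and consider

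$$D=\sum_{r\in\{k,l\}}t_r(e_i-\alpha_rb_r)\tilde z_r^\top .$$

By Lemma 1(v), the first term of (6) equals $\sum_rt_r^2(1-\alpha_r^2)$. The trace term is $\sum_{r,s}\langle a_r,D\tilde z_s\rangle\langle a_s,D\tilde z_r\rangle$, where $\langle a_r,D\tilde z_s\rangle=t_s\alpha_r(1-\delta_{rs})$. Hence

$$\mathcal H(D)=t_k^2+t_l^2-(t_k\alpha_k-t_l\alpha_l)^2. \tag{8}$$

Taking $(t_k,t_l)=(\alpha_k,-\alpha_l)$ gives

$$A_{ik}^2+A_{il}^2\le1. \tag{9}$$

Next, let $\mu_k=(\rho\|b_k\|_1+\kappa\|b_k\|_\infty)^2$. By (5), this is the value of $A_{ik}^2$ at a largest entry of $b_k$. Convexity of the square gives $\mu_k\le q(b_k)=1$. Whenever $B_{ik}\ne0$, we have $A_{ik}^2>\rho^2\|b_k\|_1^2$, and so

$$\mu_k+A_{ik}^2>2\rho\big(\rho\|b_k\|_1^2+\kappa\|b_k\|_1\|b_k\|_\infty\big)\ge2\rho\,q(b_k)\ge1. \tag{10}$$

In particular $\mu_k>1/2$. Choose a largest entry in each column of $B$. By (9) these entries lie in distinct rows, so after relabeling they form the diagonal.

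If $B_{ik}\ne0$ with $i\ne k$, then (9) and (10) give $\mu_i\le1-A_{ik}^2<\mu_k$. A column with the smallest $\mu_k$ therefore has no off-diagonal entry, and so it has $\mu_k=1$. Then every $\mu_k$ equals one, and no column has an off-diagonal entry. Thus $H$ is a relabeling of $Z$.

Conversely, every relabeling of $Z$ attains the lower bound $\Psi_\rho=K$, and so is second-order stationary. ∎

## Appendix C. Proofs of Theorem 1(b) and Proposition 2

We use the standard sufficient condition. Suppose that (5) holds with strict inequalities, and that $\mathcal H$ is positive definite on the support of $H$. Near $H$, deleting the entries outside this support then decreases $\Psi_\rho$, and on the support the function is smooth with a positive definite Hessian. So $H$ is a strict local minimizer.

For every prime $n$ there is a projective plane of order $n$. Put $d=n+1$ and $K=n^2+n+1$. The incidence matrix $L\in\{0,1\}^{K\times K}$ has $d$ ones in each row and column, and $LL^\top=nI+\mathbf{11}^\top$. Thus $\|L\|_2=d$ and $L^{-\top}=\Lambda/n$, where $\Lambda=L-\mathbf{11}^\top/d$.

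**Lemma 2.** *If $D$ vanishes outside the support of $L$, then $\mathrm{tr}((\Lambda D^\top)^2)\ge-\|D\|_F^2$.*

**Proof:** Let $r=D\mathbf 1$ and $s=D^\top\mathbf 1$. Two distinct rows of $L$ share exactly one column, so

$$\mathrm{tr}\big((LD^\top)^2\big)=\sum_ir_i^2+\sum_k\sum_{i\ne i'}D_{ik}D_{i'k}=\|r\|_2^2+\|s\|_2^2-\|D\|_F^2.$$

Since $\Lambda D^\top=LD^\top-\mathbf 1r^\top/d$, it follows that

$$\mathrm{tr}\big((\Lambda D^\top)^2\big)+\|D\|_F^2=\|r\|_2^2+\|s\|_2^2-\tfrac2d\,r^\top Ls+\tfrac1{d^2}(\mathbf 1^\top r)^2\ge0.\qquad∎$$

**Case $0<\rho<1/2$.** Take $V=Z=I$ and $H=aL$, where $a^{-2}=d(\rho d+\kappa)$. Then $Y=\Lambda/(an)$.

On the support of $H$, the entries of $Y$ equal $1/(ad)=a(\rho d+\kappa)$, as (5) requires. Elsewhere they have absolute value $a(\rho d+\kappa)/n$, which is less than $\rho ad$ for large $n$. By Lemma 2,

$$\mathcal H(D)\ge\Big(\kappa-\frac{d(\rho d+\kappa)}{n^2}\Big)\|D\|_F^2 .$$

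The coefficient tends to $1-2\rho>0$ as $n\to\infty$. So $H$ is a strict local minimizer for large $n$. It is spurious because $\phi(H)>0$ and $\Psi_\rho(Z)=K$.

**Case $\rho>1$.** Take $n=2$, so that $K=7$. There is one sample for each of the 21 pairs $(i,k)$ with $L_{ik}=1$. Its column in $V=Z$ is $e_k/\sqrt3$, and its column in $H$ is $e_i/\sqrt3$.

Then $HZ^\top=L/3$ and $Y=\frac32\Lambda Z$. The entries of $\frac32\Lambda$ are $1$ on the support of $L$ and $-1/2$ elsewhere, so (5) holds with strict inequalities. If $D$ lives on the support of $H$, then $\bar D=\sqrt3\,DZ^\top$ lives on the support of $L$ and has the same norm. By Lemma 2,

$$\mathcal H(D)=\|D\|_F^2+\tfrac34\,\mathrm{tr}\big((\Lambda\bar D^\top)^2\big)\ge\tfrac14\|D\|_F^2 .$$

The row spaces of $H$ and $V$ differ, so $\Psi_\rho(H)>\Psi_\rho(Z)$.

**Case $\rho=1$.** Keep $H$ and $Z$ from the previous case. Replace the row space of $V$ by that of $Y_t=(Y+tH)/(1+t)$, for a small $t>0$. Since $Y_tH^\top=I$, the new coordinate matrix is $Y_t$.

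The entries on the support of $H$ are unchanged, and the others are divided by $1+t$. So (5) holds with strict inequalities whenever $\rho>1/(1+t)$. By continuity, $\mathcal H$ remains positive definite and $\Psi_\rho(H)>\Psi_\rho(Z)$. The new data are $O(t)$-clustered. This proves Theorem 1(b). Taking $t=2(1-\rho)$ for $\rho$ close to one also shows that the factor $1-\rho$ in (7) is necessary. ∎

**Proof of Proposition 2:** Let $n=K/2$, and let $Q$ be an $n\times n$ Hadamard matrix. Take $K$ samples indexed by $(r,\pm)$ with $1\le r\le n$, each forming its own cluster, and add $n$ outliers. Thus $Z=[I_K,0]$.

For $r\le n$, row $r$ of $H$ has entries $1/\sqrt2$ at the samples $(r,\pm)$. For $i\le n$, row $n+i$ has entry $1$ at outlier $i$. All other entries are zero. Obtain $Y$ from $H$ by placing $\pm Q_{ir}/3$ in row $n+i$ at the sample $(r,\pm)$, for all $i$ and $r$. Then $YH^\top=I$. Let $V$ have the row space of $Y$.

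The rows of $YZ^\top$ are orthogonal. The first $n$ have norm $1$, and the last $n$ have norm $\sqrt K/3$. Only the last $n$ rows of $Y$ involve the outliers, so $V$ is $(3/\sqrt K)$-clustered.

Since $1/3<\rho/\sqrt2$, condition (5) holds with strict inequalities. For $D$ on the support of $H$, the matrix $YD^\top$ is triangular, so $\mathcal H(D)\ge\|D\|_F^2$. Finally,

$$\Psi_\rho(H)=K+n\log(1+K/9)>K+n\log(1+9/K)=\Psi_\rho(Z).\qquad∎$$

## Appendix D. Proof of Theorem 2

Put $\gamma=\sqrt c\,(2\rho-1)^2$ and $\eta=\kappa\gamma^2$, so that (7) reads $K\varepsilon+\zeta\le\eta$. The constants in $O(\cdot)$ do not depend on $c$, which is chosen small enough for the comparisons below.

For matrices, $\|\cdot\|_\diamond^2$ and $\|\cdot\|_\square^2$ denote sums over the columns. We use $\|Hx\|_\diamond\le\|H\|_\diamond\|x\|_2$, which follows from the triangle and Cauchy–Schwarz inequalities. A superscript $(k)$ means that all columns outside $C_k$ are set to zero.

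Define

$$\hat B=H(Z+U)^\top,\qquad A=\hat B^{-\top},\qquad B=\pi(A),\qquad\hat Y=Y+G .$$

Then $Y=A(Z+U)$, $A=YZ^\top$ and $H=\pi(\hat Y)$.

Steps 1–3 establish (9), up to a small error, for those entries of $B$ that stand out from the noise. Steps 4 and 5 replace the extremal argument of Appendix B by an averaging argument. Steps 6 and 7 draw the conclusions.

**Step 1: A priori bounds.** By Lemma 1(ii),

$$\|H\|_\diamond^2=\langle\hat Y,H\rangle=K+\langle G,H\rangle\le K+\zeta\|H\|_\diamond .$$

Hence $\|\hat Y\|_\square=\|H\|_\diamond\le2\sqrt K$. Lemma 1(iii) gives $\|\hat Y\|_F\le2K$, and so

$$\|A\|_F\le\|Y\|_F\le3K. \tag{11}$$

This bound uses only $\zeta\le1$ and the first condition of Definition 1. Since $Y-AZ=AU$, we obtain

$$\|Y-AZ\|_F\le3\eta,\qquad\|\hat Y-AZ\|_F\le3\eta. \tag{12}$$

Let $x=\|a_k\|_\square$ and $x'=\|H^{(k)}\|_\diamond=\|\hat Y^{(k)}\|_\square$. By (12), $|x-x'|\le3\eta$. Since $\hat B^\top A=I$,

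$$|\langle a_k,H\tilde z_l\rangle-\delta_{kl}|=|\langle a_k,H\tilde u_l\rangle|\le2\sqrt K\varepsilon\,x\le2\eta x.$$

Therefore $x'^2=\langle\hat Y^{(k)},H^{(k)}\rangle=1+O(\eta)(x+x')$. It follows that, for all $k$ and $l$,

$$\|a_k\|_\square=\|b_k\|_\diamond=1+O(\eta),\qquad\|H^{(k)}\|_\diamond=1+O(\eta),\qquad\langle a_k,H\tilde z_l\rangle=\delta_{kl}+O(\eta). \tag{13}$$

In particular $|A_{ik}|\le1+O(\eta)$ and $\|b_k\|_1\le2$. By (5), if $B_{ik}\ne0$ then $A_{ik}$ has the same sign, and

$$|A_{ik}|=\rho\|b_k\|_1+\kappa|B_{ik}|\ge\max\{|B_{ik}|,\ \tfrac12-O(\eta)\}. \tag{14}$$

**Step 2: Solid entries.** We have $\pi(AZ)=BZ$. So Lemma 1(i) and (12) give $\|H-BZ\|_F\le3\eta/\kappa=3\gamma^2$.

Obtain $\bar H$ from $H$ by deleting the entries of absolute value at most $\zeta/(K\sqrt N)$. Then $\|H-\bar H\|_\diamond\le\zeta$, and $T=\bar H-BZ$ satisfies $\|T\|_F\le4\gamma^2$.

Call the entry $(i,k)$ *solid* if $B_{ik}\ne0$ and row $i$ of $T^{(k)}$ has norm at most $\gamma|B_{ik}|$. Obtain $S$ from $B$ by deleting the entries that are not solid. Then $\|B-S\|_F\le\|T\|_F/\gamma\le4\gamma$. Since $\hat B-B=(H-BZ)(Z+U)^\top$, we have

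$$\hat B=S+R,\qquad\|R\|_F=O(\gamma). \tag{15}$$

**Step 3: Two clusters that share a label.** We claim that if $(i,k)$ and $(i,l)$ are solid and $k\ne l$, then

$$A_{ik}^2+A_{il}^2\le1+O(\gamma). \tag{16}$$

For $r\in\{k,l\}$, put $\alpha_r=A_{ir}$, and let $f_r$ be row $i$ of $\bar H^{(r)}$ divided by $B_{ir}$. Solidity gives $\|f_r-\tilde z_r\|_2\le\gamma$. Let $(t_k,t_l)$ be the unit vector in the direction of $(\alpha_k,-\alpha_l)$, and put

$$D=\sum_{r\in\{k,l\}}t_r\big(e_if_r^\top-\alpha_r\bar H^{(r)}\big).$$

This direction is admissible, and $\|D\|_F\le\|D\|_\diamond=O(1)$.

The first term of (6) is a positive semidefinite form bounded by $\|D\|_\diamond^2$. Replacing $\bar H^{(r)}$ by $H^{(r)}$ in $D$, with $f_r$ unchanged, therefore changes it by $O(\zeta)$. By Lemma 1(v), (12) and (13), this term equals

$$\sum_rt_r^2\Big(\|f_r\|_2^2-2\alpha_r\,e_i^\top\hat Yf_r+\alpha_r^2\|H^{(r)}\|_\diamond^2\Big)+O(\zeta)=\sum_rt_r^2(1-\alpha_r^2)+O(\gamma).$$

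The trace term is $\sum_{j,j'}\langle y_j,d_{j'}\rangle\langle y_{j'},d_j\rangle$, with $j,j'\in C_k\cup C_l$. For any matrices $Y'$ and $Y''$, duality and the Cauchy–Schwarz inequality give

$$\Big|\sum_{j,j'}\langle y'_j,d_{j'}\rangle\langle y''_{j'},d_j\rangle\Big|\le\|Y'\|_\square\|Y''\|_\square\|D\|_\diamond^2 .$$

On the columns in $C_k\cup C_l$, the matrices $AZ$ and $Y-AZ$ have $\square$-norms $O(1)$ and $O(\eta)$. We may thus replace $Y$ by $AZ$ at a cost of $O(\eta)$. The trace term becomes $\sum_{r,s\in\{k,l\}}\langle a_r,D\tilde z_s\rangle\langle a_s,D\tilde z_r\rangle$, and by (13),

$$\langle a_r,D\tilde z_s\rangle=t_s\alpha_r(1-\delta_{rs})+O(\gamma).$$

As in (8), we conclude that $\mathcal H(D)=1-\alpha_k^2-\alpha_l^2+O(\gamma)$. Since $\mathcal H(D)\ge-O(\zeta)$, this proves (16).

**Step 4: Reduction to a nearly doubly stochastic block.** Call cluster $k$ *pure* if $|B_{ik}|\ge0.9$ for some $i$. Such an entry is solid, because $\|B-S\|_F\le4\gamma$. It is the only solid entry in its row, by (14), (16) and the inequality $0.9^2+0.5^2>1$. After relabeling, these entries lie on the diagonal.

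Let $J$ be the set of clusters that are not pure, and put $m=|J|$. The rows not used by pure clusters are also indexed by $J$. We assume that $m\ge1$ and derive a contradiction.

Let $i\in J$ and $k\notin J$. Row $k$ of $\hat B$ is $B_{kk}e_k+\tilde r_k$, and it is orthogonal to $\tilde a_i$ because $A\hat B^\top=I$. Thus

$$0.9\,|A_{ik}|\le\|\tilde a_i\|_2\|\tilde r_k\|_2. \tag{17}$$

Summing squares and using (15) gives $\|\tilde a_i\|_2^2\le m(1+O(\eta))+O(\gamma^2)\|\tilde a_i\|_2^2$. Hence

$$\|\tilde a_i\|_2\le2\sqrt m\qquad(i\in J). \tag{18}$$

This bound makes all the errors below proportional to $m$ rather than $K$.

Define $P_{ik}=A_{ik}S_{ik}\ge0$. Column $k$ of $P$ has sum at most $\langle a_k,b_k\rangle=1+O(\eta)$. Row $i$ has sum $1-\langle\tilde a_i,\tilde r_i\rangle$, and by (18),

$$\sum_{i\in J}|\langle\tilde a_i,\tilde r_i\rangle|\le2\sqrt m\cdot\sqrt m\,\|R\|_F=O(\gamma m).$$

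If $P_{ik}>0$ for some $i\in J$ and $k\notin J$, then (14), (17) and (18) give $\|\tilde r_k\|_2\ge1/(10\sqrt m)$. There are $O(\gamma^2m)$ such columns $k$, so their total mass in $P$ is $O(\gamma^2m)$. This proves the first of the estimates

$$\sum_{i\in J}\Big|1-\sum_{k\in J}P_{ik}\Big|=O(\gamma m),\qquad\sum_{k\in J}\Big|1-\sum_{i\in J}P_{ik}\Big|=O(\gamma m). \tag{19}$$

The second follows because the $J\times J$ block has total mass at least $m-O(\gamma m)$, while each of its columns has sum at most $1+O(\eta)$.

**Step 5: Every cluster is pure.** Call $k\in J$ *regular* if $\sum_{i\in J}P_{ik}\ge1-\sqrt\gamma$. By (19), all but $O(\sqrt\gamma\,m)$ elements of $J$ are regular.

Fix a regular $k$. The entries of $b_k$ other than the solid ones in the rows $J$ contribute $O(\sqrt\gamma)$ to $\langle a_k,b_k\rangle$. By (14), they have $\ell_1$ norm $O(\sqrt\gamma)$. Let $i(k)$ maximize $|S_{ik}|$ over $i\in J$, and put $\mu_k=A_{i(k)k}^2$. Then $|B_{i(k)k}|\ge\|b_k\|_\infty-O(\sqrt\gamma)$. The computation in (10) now gives

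$$\mu_k+A_{ik}^2\ge2\rho-O(\sqrt\gamma)\qquad\text{whenever }B_{ik}\ne0. \tag{20}$$

Taking $i=i(k)$ shows that $\mu_k\ge\rho-O(\sqrt\gamma)$. Recall that $\sqrt\gamma=c^{1/4}(2\rho-1)$. By (16), the rows $i(k)$ of distinct regular clusters are therefore distinct. We permute the rows in $J$ so that $i(k)=k$ for every regular $k$.

Let $i\ne k$ be regular, with $P_{ik}>0$. By (16), $\mu_i+A_{ik}^2\le1+O(\gamma)$. Subtracting this from (20) gives

$$\mu_k-\mu_i\ge(2\rho-1)/2. \tag{21}$$

Put $\mu_k=0$ for the elements of $J$ that are not regular. All $\mu_k$ lie in $[0,2]$, so (19) implies

$$\sum_{i,k\in J}P_{ik}(\mu_k-\mu_i)=O(\gamma m).$$

Again by (19), the terms in which $i$ or $k$ is not regular have total mass $O(\sqrt\gamma\,m)$. By (21), the remaining off-diagonal terms must then have total mass $O(\sqrt\gamma\,m/(2\rho-1))=O(c^{1/4}m)$.

Consequently, some regular $k$ has $P_{kk}\ge1-O(c^{1/4})$. By (13) and (14), the other entries of $b_k$ have $\ell_1$ norm $O(c^{1/4})$. Hence

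$$|B_{kk}|\ge\|b_k\|_\diamond-O(c^{1/4})\ge0.9.$$

This contradicts $k\in J$. So $J$ is empty.

**Step 6: Proof of (a), (b) and (d).** Now $S$ is diagonal, and after changing signs, $S_{kk}\ge0.9$. By (15),

$$A=(S+R)^{-\top}=S^{-1}+O(\|R\|_F).$$

Since $S_{kk}\le1+O(\eta)$, Lemma 1(iv) applies to every column of $A$ and gives $B=\mathrm{Diag}(A)=S$. Thus $S-S^{-1}=O(\|R\|_F)$. Using $|s-1|\le|s-1/s|$ for $s>0$, we get

$$\|A-I\|_F+\|B-I\|_F=O(\|R\|_F)=O(\gamma). \tag{22}$$

Lemma 1(i) now gives $\|H-BZ\|_F\le(2\|U\|_F+\zeta)/\kappa$. Moreover $R=\hat B-B=O(\|H-BZ\|_F)$. Together with (22), this proves (a).

Let $j\in C_k$ be a core sample. Since $\|A-I\|_2\le1/15$, the vector $y_j=A(z_je_k+u_j)$ is within distance $z_j/3$ of $z_je_k$. Its $k$th entry is at least $2z_j/3$, and its other entries are at most $z_j/3$ in absolute value. Lemma 1(iv) gives (b).

If $\zeta=0$ and all samples are core samples, then $h_j=Y_{kj}e_k$ with $Y_{kj}>0$ for all $j\in C_k$. The diagonal of $YH^\top=I$ shows that the rows of $H$ have unit norm. This proves (d).

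**Step 7: Proof of (c).** Let $H$ and $H'$ be second-order stationary, relabeled so that the corresponding $A$ and $A'$ satisfy (22). Put $\Gamma=A-A'$. We claim that for $j\in C_k$,

$$h_j-h'_j=z_j\Gamma_{kk}e_k+O\big(\|\Gamma\|_F\|u_j\|_2/\kappa\big).$$

For a core sample this holds because $h_j-h'_j=e_ke_k^\top\Gamma(z_je_k+u_j)$. For any other sample it follows from $z_j\le4\|u_j\|_2$ and Lemma 1(i).

Since $\|U\|_F/\kappa\le\gamma^2$, the claim gives

$$\hat B-\hat B'=(H-H')(Z+U)^\top=\mathrm{Diag}(\Gamma)+O(\gamma\|\Gamma\|_F).$$

On the other hand, by (22),

$$\hat B-\hat B'=-A^{-\top}\Gamma^\top A'^{-\top}=-\Gamma^\top+O(\gamma\|\Gamma\|_F).$$

Hence $\|\Gamma\|_F\le\|\Gamma^\top+\mathrm{Diag}(\Gamma)\|_F=O(\gamma\|\Gamma\|_F)$. This forces $\Gamma=0$, and so $H=H'$.

Finally, the inequality of arithmetic and geometric means and the bound $\log x\le x/2$ give

$$\Psi_\rho(H)\ge q(H)-K\log\big(q(H)/K\big)\ge q(H)/2. \tag{23}$$

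So $\Psi_\rho$ has compact sublevel sets and attains its minimum. A global minimizer is second-order stationary, and is therefore a relabeling of $H$. ∎

## Appendix E. Proof of Corollary 1

Let the rows of $\Theta$ be the $K$ leading left singular vectors of $X$. Then $\Theta X$ has the row space of $V$, and

$$\Theta X=\Omega Z+\Theta\Xi(I-Z^\top Z),\qquad\Omega=\Theta XZ^\top .$$

By Weyl's inequality, $\sigma_K(\Omega)\ge\sigma_K(X)-\|\Xi\|_2\ge\sigma-2\|\Xi\|_2\ge\sigma/2$. So Definition 2 holds with $U=\Omega^{-1}\Theta\Xi(I-Z^\top Z)$, and

$$\|U\|_2\le2\|\Xi\|_2/\sigma,\qquad\|u_j\|_2\le2\big(\|\xi_j\|_2+z_j\|\Xi\|_2\big)/\sigma .$$

For small $c'$, this proves the first assertion.

Under the additional hypothesis, Theorem 2(d) gives the claim about (3). Let $(W,H)$ be a global minimizer of (1). Since $(W^\star,Z)$ is feasible and $\sum_jz_j^2=K$,

$$\|X-WH\|_F\le\|\Xi\|_F\le\sigma/10 .$$

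Each $C_k$ therefore contains a sample $j$ with $\|x_j-Wh_j\|_2\le\sigma z_j/10$. The vector $w'_k=Wh_j/z_j$ is a positive multiple of a column of $W$, and $\|w'_k-w^\star_k\|_2\le\sigma/5$. For $l\ne k$ and $t\ge0$,

$$\|w^\star_k-tw'_l\|_2\ge\sigma\sqrt{1+t^2}-t\sigma/5\ge0.8\,\sigma .$$

Thus every $x_j$ with $j\in C_k$ is within $0.3\,\sigma z_j$ of the ray through $w'_k$. Its distance from the ray through $w'_l$, including the origin, is at least $0.7\,\sigma z_j$.

The $K$ rays are therefore distinct, and so they are the rays through the $K$ columns of $W$. Projecting every sample onto the ray of its own cluster gives a feasible point of (1) after rescaling. This point is strictly better than $(W,H)$ unless $H$ already assigns every sample to that ray. ∎

## Appendix F. Proof of Theorem 3

By Lemma 1(ii) and (iii), $H=\pi(Y_0)$ implies $\|Y_0\|_F^2\le Kq(H)$. By (5), every $H$ has this form for some $Y_0$.

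**Proximal steps.** Put $r=\lambda\|\Delta\|_F$. The optimality condition of step 2 is $H+\Delta=\pi(Y-\lambda\Delta)$. Lemma 1(i) gives $\langle Y-\lambda\Delta-Y_0,\Delta\rangle\ge0$, so $r\le\|Y-Y_0\|_F\le\sqrt\lambda/2$. Since $\|Y\|_F\le\sqrt\lambda/2$, the matrix $E=Y\Delta^\top$ has $\|E\|_F\le1/4$.

The power series of the logarithm gives $-2\log\det(I+E)\le-2\,\mathrm{tr}E+2\|E\|_F^2$. Convexity gives $q(H+\Delta)-q(H)\le2\langle Y-\lambda\Delta,\Delta\rangle$. By (4),

$$\Psi_\rho(H+\Delta)-\Psi_\rho(H)\le-2\lambda\|\Delta\|_F^2+\tfrac\lambda2\|\Delta\|_F^2\le-r^2/\lambda .$$

The new coordinate matrix is $(I+E)^{-1}Y$, which differs from $Y$ by at most $\frac43\|E\|_F\|Y\|_F\le r/3$. So if $r\le\zeta/2$, the new point satisfies the first condition of Definition 1.

Suppose instead that $r>\zeta/2$. No step of the algorithm increases the objective, so by (23) all iterates satisfy $Kq(H)\le R_0^2$, where $R_0^2=2K\Psi_0$. Then $\|Y-\lambda\Delta\|_F\le R_0$, and hence $\sqrt\lambda/2\le r+2R_0$. The objective decreases by at least

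$$\frac{r^2}{4(r+2R_0)^2}\ge\frac{\zeta^2}{200K\Psi_0}.$$

**Curvature steps.** In step 4, the bound (11) applies, so $E=YD^\top$ has $\|E\|_F\le3K$. The matrices $H\pm tD$ have the same sign pattern as $H$. By (4),

$$\tfrac12\big[\Psi_\rho(H+tD)+\Psi_\rho(H-tD)\big]-\Psi_\rho(H)=t^2\sum_jq_{h_j}(d_j)-\log\det(I-t^2E^2).$$

The right side is at most $t^2\mathcal H(D)+81K^4t^4\le-\zeta t^2/2$. The step therefore decreases the objective by at least $\zeta^3/(338K^4N)$.

Since $\Psi_\rho\ge0$, the two estimates give the bound on the number of iterations. At termination both conditions of Definition 1 hold, and the last assertion follows from Theorem 2(b). ∎

## References

[1] S. Wang, T.-H. Chang, Y. Cui and J.-S. Pang, "Clustering by orthogonal NMF model and non-convex penalty optimization," arXiv:1906.00570, 2019.

[2] W. Qian, Y. Zhang and Y. Chen, "Structures of spurious local minima in k-means," arXiv:2002.06694, 2020.

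[3] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," in *Proc. NIPS*, 2016.

[4] C. Ding, T. Li, W. Peng and H. Park, "Orthogonal nonnegative matrix tri-factorizations for clustering," in *Proc. KDD*, 2006.

[5] F. Pompili, N. Gillis, P.-A. Absil and F. Glineur, "Two algorithms for orthogonal nonnegative matrix factorization with application to clustering," arXiv:1201.0901, 2012.

[6] B. Jiang, X. Meng, Z. Wen and X. Chen, "An exact penalty approach for optimization with nonnegative orthogonality constraints," *Math. Program.*, vol. 198, 2023.

[7] M. Charikar and L. Hu, "Approximation algorithms for orthogonal non-negative matrix factorization," arXiv:2103.01398, 2021.

[8] R. Y. Zhang, "Nonnegative low-rank matrix recovery can have spurious local minima," arXiv:2505.03717, 2025.

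[9] P. Xu, C.-Y. Hou, X. Chen and R. Y. Zhang, "Scalable second-order Riemannian optimization for K-means clustering," arXiv:2509.21675, 2025.

[10] J. Voss, M. Belkin and L. Rademacher, "The hidden convexity of spectral clustering," arXiv:1403.0667, 2014.

[11] R. Ge, F. Huang, C. Jin and Y. Yuan, "Escaping from saddle points: Online stochastic gradient for tensor decomposition," in *Proc. COLT*, 2015.

[12] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (blog), 2024; D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[13] Y. Kong, "Information elicitation meets clustering," arXiv:2110.00952, 2021.

[14] X. Fu, K. Huang, N. D. Sidiropoulos and W.-K. Ma, "Nonnegative matrix factorization for signal and data analytics: Identifiability, algorithms, and applications," arXiv:1803.01257, 2018.

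[15] O. Vu Thanh and N. Gillis, "Maximum-volume nonnegative matrix factorization," arXiv:2602.04795, 2026.

[16] F. Chen, Y. Yang, L. Xu, T. Zhang and Y. Zhang, "Big-data clustering: K-means or K-indicators?" arXiv:1906.00938, 2019.

[17] A. Kumar and R. Kannan, "Clustering with spectral norm and the k-means algorithm," in *Proc. FOCS*, 2010.

[18] P. Awasthi and O. Sheffet, "Improved spectral-norm bounds for clustering," in *Proc. APPROX-RANDOM*, 2012.

[19] A. K. Sinop, "How to round subspaces: A new spectral clustering algorithm," arXiv:1503.00827, 2015.

[20] M. Kowalski, "Sparse regression using mixed norms," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.
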